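# Tight Regret Bounds for Gini-Smooth Combinatorial Bandits with Independent Items

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial multi-armed bandits with $L$ arms and batches of size $K$, where the reward is a sum of $\gamma_g$-Gini-smooth functions over $M$ items. The known regret is $\tilde\Theta(\gamma_gM\sqrt{LT})$, but the lower bounds use items that are copies of one another. We ask how many *independent* items are needed before the regret per item starts to fall. The answer is exponential in the batch size. For $M\ge\log^2(2L)$, $L\ge 2K$ and all horizons beyond a mild threshold, we prove that the minimax regret is

$$\Theta\left(\gamma_gM\sqrt{LT\,\min\Big\{1,\frac{K}{\log M}\Big\}}\right),$$

with universal constants. The upper bound allows arbitrary bounded outcomes and arbitrary correlation between arms. The lower bound holds for a concave reward, even when all outcomes are mutually independent. We also determine the optimal high-probability regret for every $M$. In contrast to these worst-case results, we show that independence reduces the asymptotic problem-dependent regret by a full factor of $M$.

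## 1. Introduction

In the combinatorial multi-armed bandit (CMAB) problem, an agent repeatedly picks a batch of at most $K$ out of $L$ arms and observes their outcomes. Its reward is a known, often nonlinear, function of the unknown means. In many applications the batch serves $M$ items, such as the users who see a set of advertisements, and the reward is a sum of one term per item.

Merlis and Mannor (2019) introduced *Gini-weighted smoothness* for such rewards. If every term has smoothness parameter $\gamma_g$, their algorithm has regret $\tilde O(\gamma_gM\sqrt{LT})$, so the batch size enters only through logarithms. Their lower bound gives all $M$ items the same outcome. They remarked that independent items should change the picture substantially, and left that case open.

It is natural to expect independence to turn $M$ into $\sqrt M$. However, averaging removes fluctuations and leaves bias in place. For example, let each item contribute $\min\{2p,1\}$, with the corner slightly rounded, and let $p=\frac12$. Plugging in the mean of $n$ samples underestimates every term by order $n^{-1/2}$, so the total error is still of order $Mn^{-1/2}$. A better estimator can trade this bias for variance, but the exchange rate depends on how many arms enter each term. This leads to our question:

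> For a given batch size, how many independent items are needed before the worst-case regret per item decreases, and how fast does it then decrease?

We answer both parts up to universal constants. As long as $\log M=O(K)$, independent items are as hard as identical ones. Beyond that point, the regret per item decreases like $\sqrt{K/\log M}$. The batch size therefore returns as a polynomial factor, even though $\gamma_g$ is held fixed. The familiar batch-size independent rate is the level at which this dependence saturates.

For the upper bound, we replace each reward term by a band-limited approximation and estimate the approximation without bias. This requires no knowledge of the outcome distribution. For the lower bound, we draw item parameters either from a smooth density or from its restriction to a lattice. Noise hides the difference from exponentially many items, while a single concave reward separates the two cases.

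## 2. Related Work

The general CMAB framework is due to Chen et al. (2013), and its analysis was sharpened by Wang and Chen (2017). For linear rewards, tight bounds appear in Kveton et al. (2015), and the gains from independence or small covariance are well understood (Combes et al., 2015; Degenne and Perchet, 2016; Perrault et al., 2020). The plug-in estimate of a linear reward is unbiased, so the obstacle studied here does not arise.

The closest works are on Gini-smooth rewards. With minimal gap $\Delta_{\min}$, Merlis and Mannor (2019) obtain the leading terms $\gamma_gM\log K\sqrt{LT\log T}$ and $\gamma_g^2M^2L\log^2K\log T/\Delta_{\min}$. Merlis and Mannor (2020) prove lower bounds for general rewards, and again obtain the dependence on $M$ by duplicating items. Liu et al. (2022) save one factor of $\log K$ in the problem-dependent bound, and both factors when all outcomes are independent. In our setting their model has $ML$ base arms and a smoothness constant of order $\gamma_g\sqrt M$, so their bound still scales as $M^2$. We know of no earlier bound for general Gini-smooth rewards whose dependence on $M$ improves under independence.

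Our tools come from functional estimation. Logarithmic gains over plug-in estimators, and lower bounds from priors with matching moments, go back to Lepski et al. (1999) and Cai and Low (2011). For populations of binomial parameters, Vinayak et al. (2019) obtain the one-dimensional rate $1/\sqrt{n\log M}$. Tian et al. (2017) and Dedecker and Michel (2013) treat related multivariate problems with dimension-dependent constants, whereas our question is exactly about the dependence on the dimension. Koltchinskii and Zhilova (2018) study a functional of a single high-dimensional mean.

Zhou and Li (2019) debias by Fourier truncation under Gaussian noise. Zhou et al. (2021) and Chang and Kuchibhotla (2026) use U-statistics to handle general noise. Our estimator is a relative of these, built on the Poisson product estimator (see Beskos et al., 2006). Our lower bound borrows from Micciancio and Regev (2007) the idea that Gaussian noise hides a lattice whose dual has no short vectors. Elimination in phases and optimal designs are standard (Auer and Ortner, 2010; Lattimore and Szepesvári, 2020).

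## 3. Preliminaries

The action set $\mathcal A$ is a family of nonempty subsets of $[L]$, each of size at most $K$. The environment draws i.i.d. matrices $X(t)\in[0,1]^{M\times L}$ with mean $p$. On round $t$, the agent picks $A_t\in\mathcal A$ and observes $X_{ij}(t)$ for all $i\in[M]$ and $j\in A_t$.

We assume **independent items**: the $M$ rows of $X(t)$ are mutually independent. Entries within a row may be arbitrarily dependent.

The reward is $r(A;p)=\sum_{i=1}^Mr_i(A;p_i)$, where $p_i$ is the $i$th row of $p$. The functions $r_i$ are known and satisfy the following condition.

**Definition 1 (Merlis and Mannor, 2019).** Let $f(A;x)$ be continuous on $[0,1]^L$, differentiable in the interior, and dependent only on $x_A=(x_j)_{j\in A}$. It is *monotonic Gini-smooth* with parameters $\gamma_\infty,\gamma_g$ if, for every $A\in\mathcal A$ and every interior $x$,

$$0\le\partial_jf(A;x)\le\gamma_\infty\qquad\text{and}\qquad\sum_{j\in A}x_j(1-x_j)\big(\partial_jf(A;x)\big)^2\le\gamma_g^2 .$$

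The first condition implies the second with $\gamma_g=\frac12\sqrt K\gamma_\infty$. We therefore assume $0<\gamma_g\le\frac12\sqrt K\gamma_\infty$, and set $\tau=\gamma_g^2/(K\gamma_\infty^2)\le\frac14$.

The gap of a batch is $\Delta_A=\max_{B}r(B;p)-r(A;p)$. The smallest positive gap is $\Delta_{\min}$ and the largest gap is $\Delta_{\max}$. The regret is $\mathcal R(T)=\sum_{t\le T}\Delta_{A_t}$, and its expectation is $R(T)$.

All of our bounds are expressed through the function

$$\psi(m)=\begin{cases}1/m,&0<m\le1,\\ 1,&1\le m\le e^K,\\ K/\log m,&m\ge e^K.\end{cases}$$

It is nonincreasing, while $m\psi(m)$ is nondecreasing. Hence

$$\psi(m)\ge1/m\qquad\text{and}\qquad\psi(m/a)\le a\,\psi(m)\quad\text{for }a\ge1.\tag{1}$$

We use three standard inequalities. Here $\mathrm{kl}$ is the KL divergence between Bernoulli distributions.

**Lemma 2.**

(a) (Hoeffding, 1963.) If $\hat p$ is the average of $N$ i.i.d. variables in $[0,1]$ with mean $p$, then $\Pr\{N\,\mathrm{kl}(\hat p,p)>u\}\le2e^{-u}$.

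(b) (Bernstein's inequality.) If $\xi_i\in[-h,h]$ are independent and $\sum_i\mathbb E\xi_i^2\le v$, then $|\sum_i(\xi_i-\mathbb E\xi_i)|\le\sqrt{2vu}+\frac43hu$ with probability at least $1-2e^{-u}$.

(c) (Tropp, 2012, Theorem 1.1.) Let $W$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\lambda$, with $\mathbb EW=I$. Then $\frac12I\preceq W\preceq2I$ with probability at least $1-2ke^{-1/(8\lambda)}$.

Finally, we fix some notation. The letters $c,C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $[z]_h$ for $z$ clipped to $[-h,h]$.

We also fix an even Schwartz probability density $\kappa$ on $\mathbb R$ whose Fourier transform $\hat\kappa(\omega)=\int\kappa(x)e^{-\mathrm i\omega x}dx$ is supported in $[-1,1]$. One example is the normalized square of the Fourier transform of an even smooth bump on $[-\frac12,\frac12]$. The corresponding product density on $\mathbb R^k$ is $\kappa_k$.

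## 4. Algorithm

We propose **D**ebiased **C**ombinatorial **P**hased **E**limination (DC-PE). It explores the surviving batches according to the following design, a diagonal form of the one of Kiefer and Wolfowitz (1960).

**Lemma 3.** Every nonempty $\mathcal B\subseteq\mathcal A$ carries a distribution $q$, supported on at most $L+1$ batches, whose marginals $\rho_j=\sum_{B\ni j}q_B$ satisfy $\sum_{j\in A}1/\rho_j\le L$ for all $A\in\mathcal B$.

*Proof.* Let $J=\bigcup_{A\in\mathcal B}A$, and let $\rho$ maximize $\sum_{j\in J}\log\rho_j$ over the convex hull of the incidence vectors of $\mathcal B$. The derivative from $\rho$ towards the incidence vector of $A$ is $\sum_{j\in A}1/\rho_j-|J|$, and it cannot be positive. Carathéodory's theorem bounds the support. ∎

---

**Algorithm 1: DC-PE**, with horizon $T$ and confidence parameter $\delta\in(0,1]$.

Set $\mathcal A_1=\mathcal A$. Run the following phases for $\ell=1,2,\dots$, and stop after $T$ rounds.

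1. Let $n=2^\ell L$, and let $q$ be the design of Lemma 3 for $\mathcal A_\ell$.
2. Play three blocks. In each block, play every $B$ in the support of $q$ exactly $n_B=\lceil2nq_B+n/L\rceil$ times.
3. Let $\hat p$ be the empirical means of the first block, and set
$$\delta_\ell=\delta\Big(\frac nT\Big)^2,\quad\Lambda=\log\frac{16L}{\delta_\ell},\quad m=\frac M\Lambda,\quad w=5\gamma_gM\sqrt{\frac Ln\max\Big\{1,\frac1m\Big\}}.$$
4. If $m\ge e^K$ and $n\ge8(L/\tau)(\Lambda+\log M)$, call the phase *corrected*. With $Z_{i,A}$ defined in (2) and $h=\gamma_gm^{3/4}\sqrt{L/(Kn)}$, set
$$\hat r(A)=r(A;\hat p)+\Big[\sum_{i=1}^M[Z_{i,A}]_h\Big]_w,\qquad\epsilon_\ell=C_0\gamma_gM\sqrt{\frac{L\psi(m)}n}.$$
Otherwise, set $\hat r(A)=r(A;\hat p)$ and $\epsilon_\ell=w$.
5. Let $\mathcal A_{\ell+1}=\{A\in\mathcal A_\ell:\hat r(A)\ge\max_{B\in\mathcal A_\ell}\hat r(B)-2\epsilon_\ell\}$.

---

Here $C_0\ge5$ is the universal constant of Lemma 8. We write $n_\ell,\Lambda_\ell,m_\ell,w_\ell$ when the phase matters. Vectors and matrices within a phase are indexed by the arms that appear in $\mathcal A_\ell$. The term $Z_{i,A}$ estimates $r_i(A;p_i)-r_i(A;\hat p_i)$, and each block has one role in its construction.

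**The first block fixes the coordinates.** Let $s_{ij}^2=\hat p_{ij}(1-\hat p_{ij})+\tau$. For $z\in\mathbb R^A$, let $y_j(z)$ be $\hat p_{ij}+s_{ij}z_j$ clipped to the interval

$$I_{ij}=[0,1]\cap\big[\hat p_{ij}-\tfrac12s_{ij}^2,\ \hat p_{ij}+\tfrac12s_{ij}^2\big].$$

Define the local reward and the rescaled observations by

$$g_{i,A}(z)=r_i(A;y(z))-r_i(A;\hat p_i),\qquad Y_{ij}(t)=\mathbb 1\{j\in A_t\}\,\frac{X_{ij}(t)-\hat p_{ij}}{\rho_js_{ij}}.$$

**The second block fixes the smoothing.** Let $D=\mathrm{diag}(1/\rho_j)$ and

$$W_i=D+\sum_{t\in\text{block 2}}\frac{q_{A_t}}{n_{A_t}}\,Y_i(t)Y_i(t)^\top .$$

Write $W_{i,A}$ and $Y_{i,A}(t)$ for the restrictions to the coordinates in $A$, and set

$$b=\frac{\log m}{4K},\qquad H_{i,A}=\Big(\frac{W_{i,A}}{nb}\Big)^{1/2},\qquad G_{i,A}(v)=\int g_{i,A}\big(H_{i,A}(v+u)\big)\,\kappa_{|A|}(u)\,du .$$

The smoothing thus follows the shape of the noise, which is how correlated arms are handled.

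**The third block extrapolates.** For every item $i$ and every $B$ in the support of $q$, draw an independent $N_{i,B}\sim\mathrm{Poisson}(nq_B)$. Let $\mathcal T_i$ contain, for each such $B$, the first $\min\{N_{i,B},n_B\}$ rounds of the third block on which $B$ was played. Then

$$Z_{i,A}=\Big[\prod_{t\in\mathcal T_i}\Big(1+\tfrac1n\big\langle H_{i,A}^{-1}Y_{i,A}(t),\nabla\big\rangle\Big)G_{i,A}\Big](0).\tag{2}$$

The product is a differential operator with constant coefficients. Each item has its own Poisson variables, so that the corrections are independent across items.

**Theorem 4.** *Let $R_0=\gamma_\infty ML\sqrt{K\log(2MLT/\delta)}+L\Delta_{\max}$. For any $T\ge1$, with probability at least $1-\delta$, DC-PE satisfies*

$$\mathcal R(T)\le C\gamma_gM\sqrt{LT\,\psi\Big(\frac{M}{\log(2L/\delta)}\Big)}+CR_0 .\tag{3}$$

*If $\delta\le1/M$, the same bound holds for $R(T)$.*

**Corollary 5.**

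*(a) If $M\ge\log^2(2L)$ and $\delta=1/M$, then*
$$R(T)\le C\gamma_gM\sqrt{LT\min\{1,K/\log M\}}+CR_0 .$$

*(b) If $\delta=1/T$, then*
$$R(T)\le C\,\frac{\gamma_g^2M^2L}{\Delta_{\min}}\,\psi\Big(\frac M{\log(2LT)}\Big)+CR_0,\qquad\text{so}\qquad\limsup_{T\to\infty}\frac{R(T)}{\log T}\le C\,\frac{\gamma_g^2ML}{\Delta_{\min}} .$$

Both results are proved in the next section. The leading term in (a) has no factor of $\log T$ or $\log K$, and it gains a further factor of $\sqrt{(\log M)/K}$ over earlier bounds when $M\ge e^K$. Part (b) replaces $M^2$ by $M$ in the coefficient of $\log T$, although it uses the smallest gap instead of one gap per arm.

These gains are statistical. Unlike the algorithm of Merlis and Mannor (2019), DC-PE enumerates the action set, and we make no claim of computational efficiency.

## 5. Proving the Regret Upper Bounds

We first analyze one phase with $6n_\ell\le T$, conditionally on the earlier phases.

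As in Merlis and Mannor (2019), substitute $x_j=\sin^2(\vartheta_j/2)$, so that $dx_j/d\vartheta_j=\sqrt{x_j(1-x_j)}$. A Gini-smooth function is then $\gamma_g$-Lipschitz in $\vartheta$. With $d(x,y)=2|\arcsin\sqrt x-\arcsin\sqrt y|$, we have

$$|r_i(A;x)-r_i(A;y)|^2\le\gamma_g^2\sum_{j\in A}d(x_j,y_j)^2,\qquad d(x_j,y_j)^2\le4\,\mathrm{kl}(x_j,y_j).\tag{4}$$

The second inequality follows from Jensen's inequality, since

$$\mathrm{kl}(x,y)\ge-2\log\Big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\Big)=-2\log\cos\frac{d(x,y)}2\ge\frac{d(x,y)^2}4 .$$

This controls the plug-in estimate (see Appendix A).

**Lemma 6.** Let $Q=M\max_{A\in\mathcal A_\ell}\sum_i\big(r_i(A;\hat p_i)-r_i(A;p_i)\big)^2$. Then $\Pr\{Q>w^2\}\le\delta_\ell/16$ and $\mathbb EQ\le w^2$.

By Cauchy–Schwarz, the plug-in error of every surviving batch is at most $\sqrt Q$. To improve on it, we use the following property of the product in (2), proved in Appendix B.

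**Lemma 7.** Let $G:\mathbb R^k\to\mathbb R$ be smooth, with all partial derivatives of all positive orders bounded by $\lambda$. Let $V_1,V_2,\dots$ be bounded i.i.d. vectors, and let $N\sim\mathrm{Poisson}(n)$ be independent of them. Put $\mu=n\mathbb EV_1$ and $\Omega=n\mathbb EV_1V_1^\top$. Then $Z=\big[\prod_{t\le N}(1+\langle V_t,\nabla\rangle)G\big](0)$ satisfies

$$\mathbb EZ=G(\mu)\qquad\text{and}\qquad\mathrm{Var}(Z)\le\lambda^2e^{k\|\Omega\|}.$$

In our application, the smoothing error is smaller than the plug-in error bound by a factor of order $\sqrt b$, while the variance grows by a factor of $e^{2bK}$. Averaging over the items absorbs this growth when $b$ is a small multiple of $(\log m)/K$. Appendix C makes this precise and proves the following.

**Lemma 8.** Let $e_\ell=\max_{A\in\mathcal A_\ell}|\hat r(A)-r(A;p)|$. For a sufficiently large universal $C_0$, we have $\Pr\{e_\ell>\epsilon_\ell\}\le\delta_\ell$ and $\mathbb Ee_\ell^2\le4w_\ell^2$.

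**Proof of Theorem 4.** A block lasts between $2n$ and $2n+(L+1)(n/L+1)\le5n$ rounds. Thus phase $\ell$ lasts at most $15n_\ell$ rounds, and it can be completed only if $6n_\ell\le T$. All sums below run over these values of $\ell$. For the analysis, we continue the algorithm past round $T$ until all such phases end.

Let $e'_\ell=e_\ell\mathbb 1\{e_\ell>\epsilon_\ell\}$ and $r_\ell^*=\max_{A\in\mathcal A_\ell}r(A;p)$. If $e'_\ell=0$, the best batch of $\mathcal A_\ell$ survives. Otherwise, the empirical maximizer survives, and its reward is at least $r^*_\ell-2e_\ell$. In both cases $r^*_{\ell+1}\ge r^*_\ell-2e'_\ell$. Moreover, every $A\in\mathcal A_{\ell+1}$ satisfies

$$r(A;p)\ge r^*_\ell-2\epsilon_\ell-2e_\ell\ge r_\ell^*-4\epsilon_\ell-2e'_\ell .$$

Hence $\Delta_A\le4\epsilon_\ell+2\sum_{\ell'\le\ell}e'_{\ell'}$ for $A\in\mathcal A_{\ell+1}$, and

$$\mathcal R(T)\le30L\Delta_{\max}+120\sum_\ell n_\ell\epsilon_\ell+2T\sum_\ell e'_\ell .\tag{5}$$

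Call a phase *short* if $m_\ell\ge e^K$ but the phase is not corrected. In a short phase, $n_\ell\le C(L/\tau)\log(2MLT/\delta)$ and $n_\ell\epsilon_\ell=5\gamma_gM\sqrt{Ln_\ell}$. Since $n_\ell$ doubles, the short phases contribute at most $CR_0$ to the middle term of (5).

Every other phase has $\epsilon_\ell\le\bar\epsilon_\ell:=C_0\gamma_gM\sqrt{L\psi(m_\ell)/n_\ell}$. Let $\bar m=M/\log(2L/\delta)$. Since $\Lambda_\ell\le4\log(2L/\delta)(1+\log(T/n_\ell))$, inequality (1) gives

$$\sum_\ell n_\ell\bar\epsilon_\ell\le C\gamma_gM\sqrt{L\psi(\bar m)}\sum_\ell\sqrt{n_\ell\Big(1+\log\frac T{n_\ell}\Big)}\le C\gamma_gM\sqrt{LT\psi(\bar m)} .\tag{6}$$

By Lemma 8, all the $e'_\ell$ vanish with probability at least $1-\sum_\ell\delta_\ell\ge1-\delta$. This proves (3).

For the expectation, Lemma 8 and Cauchy–Schwarz give $T\,\mathbb Ee'_\ell\le2Tw_\ell\sqrt{\delta_\ell}=2\sqrt\delta\,n_\ell w_\ell$. By (1) and $m_\ell\le M$, we have $\max\{1,1/m_\ell\}\le M\psi(m_\ell)$. So $\delta\le1/M$ implies $\sqrt\delta\,w_\ell\le\bar\epsilon_\ell$, and (6) also bounds the expectation of the last term of (5). ∎

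**Proof of Corollary 5.** In (a), $\log(2LM)\le2\sqrt M$. Therefore $\psi(\bar m)\le2\psi(\sqrt M)\le4\min\{1,K/\log M\}$.

In (b), the event that some $e'_\ell$ is nonzero contributes at most $\Delta_{\max}$. Outside this event, phase $\ell+1$ incurs regret only if $4\epsilon_\ell\ge\Delta_{\min}$. Short phases are bounded as before. In the other phases $\epsilon_\ell\le a/\sqrt{n_\ell}$, where $a=C\gamma_gM\sqrt{L\psi(M/\log(2LT))}$. Only those with $n_\ell\le16a^2/\Delta_{\min}^2$ contribute, and their total contribution is at most $Ca^2/\Delta_{\min}$. ∎

## 6. Lower Bounds

We now show that all three regimes of $\psi$ are necessary. For $K\ge2$, one reward function works for all horizons, all numbers of arms and items, and all confidence levels.

**Theorem 9.** *For every $K\ge2$ and $\gamma_g>0$, there is a concave function $f:[0,1]^K\to\mathbb R_+$, monotonic Gini-smooth with parameters $\gamma_\infty=2\gamma_g/\sqrt K$ and $\gamma_g$, with the following property.*

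*Let $L\ge2K$, $M\ge1$, $\delta\le2^{-10}$, $m=M/\log(1/\delta)$ and $T\ge C(L/K)\max\{1,1/m\}$. Let $\mathcal A$ consist of $\lfloor L/K\rfloor$ disjoint batches of size $K$, and let $r_i(A;x)=f(x_A)$. Then for every algorithm there is an instance with independent items and Bernoulli outcomes on which*

$$\Pr\Big\{\mathcal R(T)\ge c\,\gamma_gM\sqrt{LT\psi(m)}\Big\}\ge2\delta .$$

*If $m\ge C$, all $ML$ outcomes can be taken mutually independent. For $K=1$, the same holds with $f$ allowed to depend on $L,M,T,\delta$.*

The construction rests on the next lemma, proved in Appendix D.

**Lemma 10.** There are universal $c_1,C_1>0$ such that, for every $k\ge1$, there exist probability measures $\mu_0,\mu_1$ on $\mathbb R^k$ and a smooth concave $F:\mathbb R^k\to\mathbb R$ with the following properties.

(a) Under both measures, every coordinate has the same moments as $\kappa$.

(b) For every $\sigma\ge1$, $\ \|(\mu_0-\mu_1)*\mathcal N(0,\sigma^2I)\|_1\le\frac14e^{-3k\sigma^2}$.

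(c) $F(0)=0$, $\ 0\le\partial_jF\le1$, $\ 0\le F(x)-\langle x,\nabla F(x)\rangle\le C_1k$, and $F(-u\mathbf 1)\le2k-uk/2$ for $u\ge0$.

(d) $\int F\,d\mu_0-\int F\,d\mu_1\ge c_1k$.

**Proof of Theorem 9.**

*Step 1: the reward.* Let $k=\lfloor K/2\rfloor$, so that $K\le3k$. The perspective $\bar F(z,\varepsilon)=\varepsilon F(z/\varepsilon)$ is smooth and jointly concave for $\varepsilon>0$. By (c), its partial derivatives in $z$ lie in $[0,1]$, and its derivative in $\varepsilon$ lies in $[0,C_1k]$. It therefore extends continuously to $\varepsilon=0$, where $\bar F(0,0)=0$ and $\bar F(-u\mathbf 1,0)\le-uk/2$. Define

$$f(x)=\frac{2\gamma_g}{\sqrt K}\left(\frac k2+\bar F\Big(\big(x_j-\tfrac12\big)_{j\le k},\ \frac1{C_1k}\sum_{j=k+1}^{2k}x_j\Big)\right).$$

This function is nonnegative and concave, and its partial derivatives lie in $[0,2\gamma_g/\sqrt K]$. Since $x_j(1-x_j)\le\frac14$, it satisfies Definition 1. Arms that do not affect the reward always have outcome $0$.

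*Step 2: reduction to two priors.* Let $N=\lfloor L/K\rfloor\ge2$ and $n=\lfloor3T/(2N)\rfloor$. Then $n\le3T/4$ and $n\le3TK/L$. By the assumption on $T$, both $n$ and $nm$ exceed a universal constant that we may take as large as needed.

Each pair of an item and a batch will have a parameter $\theta$. Given the parameters, playing a batch reveals an independent observation for each item, from which its outcomes are computed. Giving the agent these observations can only help it. Let $\bar f(\theta)$ be the contribution of the pair to the reward of the batch.

For priors $\nu^-$ and $\nu^+$ on $\theta$, let $P^-$ and $P^+$ be the marginal laws of the first $n$ observations of one pair. Let $\tilde\nu$ be the law of $\theta$ obtained by drawing the observations from $P^-$ and then drawing $\theta$ from its posterior under $\nu^+$. We will construct priors with two properties.

1. $M\,D_{\rm KL}(P^-,P^+)\le\frac18\log(1/\delta)$.
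2. There are $r^-$ and $\Delta\ge c\gamma_gM\sqrt{K\psi(m)/n}$ such that $\sum_i\bar f(\theta_i)\le r^-$ with probability at least $\frac{23}{24}$ under $(\nu^-)^{\otimes M}$, and $\sum_i\bar f(\theta_i)\ge r^-+\Delta$ with probability at least $\frac{23}{24}$ under $\tilde\nu^{\otimes M}$.

We first show that these properties suffice. Generate the sequence of observations of every batch in advance. Under $\mathbb P_0$, draw the parameters of each batch independently from $(\nu^-)^{\otimes M}$, conditioned on its reward being at most $r^-$. Some batch $A$ is played at most $T/N$ times in expectation. Let $\mathcal E$ be the event that $A$ is played at most $n$ times. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge\frac13$.

The event $\mathcal E$ depends on the observations of $A$ only through the first $n$, so we discard the later ones. Define two further laws by changing only batch $A$:

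- Under $\mathbb P_1$, its parameters are drawn from $(\nu^+)^{\otimes M}$, and its observations are drawn given the parameters.
- Under $\mathbb Q$, its observations are drawn from $(P^-)^{\otimes M}$, and its parameters are drawn from the posterior under $(\nu^+)^{\otimes M}$.

Let $\mathcal E'$ be the event that $\mathcal E$ holds and the reward of $A$ is at least $r^-+\Delta$. Removing the conditioning for $A$ changes probabilities by at most $\frac1{24}$. Hence $\mathbb Q(\mathcal E')\ge\frac13-\frac2{24}=\frac14$.

The chain rule gives $D_{\rm KL}(\mathbb Q,\mathbb P_1)=M\,D_{\rm KL}(P^-,P^+)$. As in Garivier et al. (2019), data processing yields

$$\tfrac18\log\tfrac1\delta\ \ge\ \mathrm{kl}\big(\mathbb Q(\mathcal E'),\mathbb P_1(\mathcal E')\big)\ \ge\ \tfrac14\log\tfrac1{\mathbb P_1(\mathcal E')}-\log2 .$$

Thus $\mathbb P_1(\mathcal E')\ge\sqrt\delta/16\ge2\delta$. On $\mathcal E'$, the regret is at least $T\Delta/4\ge c\gamma_gM\sqrt{LT\psi(m)}$. Since $\mathbb P_1$ is a mixture of instances, one of them satisfies the claim.

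*Step 3: the priors when $m\ge m_0$.* Here $m_0\ge1$ is a universal constant chosen below. Set

$$\nu^-=\mu_1,\qquad\nu^+=\frac{\mu_0+\mu_1}2,\qquad\sigma^2=\frac1{\psi(m)},\qquad\alpha=\frac1{\sigma\sqrt n},\qquad\varepsilon=\frac\alpha{\sqrt{2\pi}} .$$

An observation consists of $\xi\sim\mathcal N(\alpha\theta,I_k)$ and of $k$ independent Bernoulli variables with mean $C_1\varepsilon\le1$. Arm $j\le k$ of the batch has outcome $\mathbb 1\{\xi_j>0\}$, and the Bernoulli variables are the outcomes of arms $k+1,\dots,2k$. Given the parameters, all outcomes are independent.

The sample mean of the vectors $\xi$, divided by $\alpha$, is sufficient for $\theta$ and has law $\mathcal N(\theta,\sigma^2I)$. Let $P^0$ be the law of the observations under the prior $\mu_0$. Since $\sigma\ge1$ and $3k\sigma^2\ge\log m$, part (b) gives $\|P^--P^0\|_1\le1/(4m)$. Therefore

$$D_{\rm KL}(P^-,P^+)\le\chi^2(P^-,P^+)=\frac12\int\frac{(dP^--dP^0)^2}{dP^-+dP^0}\le\frac1{8m},\tag{7}$$

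which is property 1.

Arm $j\le k$ has mean $\frac12+\varepsilon\theta'_j$, where $\theta'_j=\int_0^{\theta_j}e^{-\alpha^2u^2/2}du$. Hence

$$\bar f(\theta)=\frac{2\gamma_g}{\sqrt K}\Big(\frac k2+\varepsilon F(\theta')\Big).$$

By (c), $|F(\theta')|\le\sum_j|\theta_j|$ and $|F(\theta')-F(\theta)|\le\frac1{6n}\sum_j|\theta_j|^3$. By (a), the second moment of $F(\theta')$ is at most $Ck^2$ under both priors. By (a) and (d), once $n$ exceeds a universal constant, its mean under $\nu^+$ exceeds its mean under $\nu^-$ by at least $c_1k/4$.

Passing from $\nu^+$ to $\tilde\nu$ multiplies the joint law of the parameter and the observations by $dP^-/dP^+\le2$. This at most doubles the second moment. By Cauchy–Schwarz and (7), it changes the mean by at most $Ck/\sqrt m$. For large $m_0$, the mean under $\tilde\nu$ therefore exceeds the mean under $\nu^-$ by at least $c_1k/8$.

Finally, $M\ge m\ge m_0$. If $m_0$ is large enough, Chebyshev's inequality shows that under either law the average of $M$ independent copies of $F(\theta')$ lies within $c_1k/32$ of its mean with probability at least $\frac{23}{24}$. Property 2 follows, with

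$$\Delta=\frac{2\gamma_g}{\sqrt K}\,M\varepsilon\,\frac{c_1k}{16}\ge c\gamma_gM\sqrt{\frac{K\psi(m)}n}.$$

*Step 4: the priors when $m<m_0$.* For each pair, let the first $k$ arms share a single Bernoulli outcome with mean $\theta$, and let the other arms have outcome $0$. Let $\nu^+=\tilde\nu$ be the point mass at $\frac12$, and let $\nu^-$ be the point mass at $\frac12-u$, where $u=(32nm)^{-1/2}\le\frac12$.

Property 1 follows from $\mathrm{kl}(\frac12-u,\frac12)\le4u^2$. By Step 1, the two batch rewards differ by at least $\gamma_gMuk/\sqrt K\ge c\gamma_gM\sqrt{K/(nm)}$. Since $\psi(m)\le m_0/m$, property 2 holds as well.

*Step 5: the case $K=1$.* Take $k=1$. In Step 3, omit the additional arm and use $f(x)=2\gamma_g\big(\frac12+\bar F(x-\frac12,\varepsilon)\big)$. In Step 4, use $f(x)=2\gamma_gx$. The rest of the argument is unchanged. ∎

We can now state the optimal rates. The worst case is over action sets and reward functions, which the agent knows, and over outcome distributions with independent items, which it does not know.

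**Corollary 11.** *Let $L\ge2K$.*

*(a) Suppose that $M\ge\log^2(2L)$ and $T\ge CL\max\{K,\log M\}(1+\gamma_\infty^2/\gamma_g^2)\log(2MLT)$. Then the minimax expected regret is*
$$\Theta\Big(\gamma_gM\sqrt{LT\min\{1,K/\log M\}}\Big).$$

*(b) For every $M\ge1$, every $\delta\le\min\{2^{-10},1/L\}$ and all sufficiently large $T$, the smallest regret that can be guaranteed with probability $1-\delta$ is*
$$\Theta\Big(\gamma_gM\sqrt{LT\,\psi\big(M/\log(1/\delta)\big)}\Big).$$

*Proof.* By (4), $\Delta_{\max}\le\pi\gamma_gM\sqrt K$. The conditions on $T$ thus ensure that $R_0$ is at most a constant times the leading term. For (a), combine Corollary 5(a) with Theorem 9 at $\delta=2^{-10}$, where $\psi(m)\ge\psi(M)$. For (b), combine Theorems 4 and 9, using (1) and $\log(2L/\delta)\le3\log(1/\delta)$. ∎

## 7. Summary

We determined the value of independent items in Gini-smooth combinatorial bandits. Asymptotically, on a fixed instance, independence improves the regret bound by a factor of $M$. In the worst case, it saves only a constant until $M$ is exponential in the batch size, and a factor of $\sqrt{(\log M)/K}$ from then on. Neither concavity of the reward nor independence of the arms improves this rate.

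Several questions remain. When $M<\log^2(2L)$, our bounds on the expected regret may differ by a factor of $O(\sqrt{\log L})$, although the high-probability bounds still match. We do not know whether the optimal rate can be attained with an approximation oracle, or which quantity replaces $\log M$ when the items have very unequal weights. Finally, our lower bound concerns the class of Gini-smooth rewards. Particular members of the class, such as probabilistic coverage, may benefit from far fewer items.

## References

- P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 2010.
- A. Beskos, O. Papaspiliopoulos, G. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
- R. P. Boas. *Entire Functions*. Academic Press, 1954.
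- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.
- W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. *ICML*, 2013.
- R. Combes, M. S. Talebi, A. Proutière and M. Lelarge. Combinatorial bandits revisited. *NeurIPS*, 2015.
- J. Conway and N. Sloane. *Sphere Packings, Lattices and Groups*. Springer, 1999.
- J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103, 2013.
- R. Degenne and V. Perchet. Combinatorial semi-bandit with known covariance. *NeurIPS*, 2016.
- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
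- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767, 2018.
- B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. Lui and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*, 2022.
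- N. Merlis and S. Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. *COLT*, 2019.
- N. Merlis and S. Mannor. Tight lower bounds for combinatorial multi-armed bandits. *COLT*, 2020.
- D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 2007.
- P. Perrault, V. Perchet and M. Valko. Covariance-adapting algorithm for semi-bandits with application to sparse outcomes. *COLT*, 2020.
- K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- R. K. Vinayak, W. Kong, G. Valiant and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017.
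- F. Zhou and P. Li. A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010, 2019.
- F. Zhou, P. Li and C.-H. Zhang. High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591, 2021.

## Appendix A. Proof of Lemma 6

Given the earlier phases, arm $j$ is observed a deterministic number $N_j\ge n\rho_j$ of times in the first block. Let $U_j=\sum_iN_j\,\mathrm{kl}(\hat p_{ij},p_{ij})$. By (4) and Lemma 3,

$$Q\le4\gamma_g^2M\max_{A\in\mathcal A_\ell}\sum_{j\in A}\frac{U_j}{N_j}\le\frac{4\gamma_g^2ML}n\max_jU_j .$$

Integrating Lemma 2(a) gives $\mathbb E\exp\big(\frac12N_j\mathrm{kl}(\hat p_{ij},p_{ij})\big)\le3$. The items are independent, so $\mathbb Ee^{U_j/2}\le3^M$. Markov's inequality and a union bound yield

$$\Pr\{\max_jU_j>3M+2u\}\le Le^{-u}.$$

Hence $\max_jU_j\le3M+2\Lambda$ with probability at least $1-\delta_\ell/16$. Integrating the same tail gives $\mathbb E\max_jU_j\le3M+2(1+\log L)\le3M+2\Lambda$. Both claims follow, because $4\gamma_g^2M(L/n)(3M+2\Lambda)\le w^2$. ∎

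## Appendix B. Proof of Lemma 7

Consider the commutative Banach algebra of power series in the $2k$ symbols $\nabla_x,\nabla_y$ whose coefficients are absolutely summable. The derivatives of $G$ at $0$ are uniformly bounded. Therefore, applying such a series to $G(x)$ or to $G(x)G(y)$, and evaluating at $x=y=0$, is a bounded linear functional. By Taylor's theorem and the uniform bound on the derivatives, $\exp\langle\mu,\nabla\rangle$ translates $G$ and each of its derivatives by $\mu$.

For any bounded measurable map $P$ from the support of $V_1$ into this algebra,

$$\mathbb E\prod_{t\le N}\big(1+P(V_t)\big)=\sum_{a\ge0}e^{-n}\frac{n^a}{a!}\big(1+\mathbb EP(V_1)\big)^a=\exp\big(n\,\mathbb EP(V_1)\big),$$

and all the series converge absolutely. Taking $P(v)=\langle v,\nabla_x\rangle$ gives $\mathbb EZ=G(\mu)$.

For the second moment, take $1+P(v)=(1+\langle v,\nabla_x\rangle)(1+\langle v,\nabla_y\rangle)$. Then

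$$n\,\mathbb EP(V_1)=\langle\mu,\nabla_x\rangle+\langle\mu,\nabla_y\rangle+\langle\nabla_x,\Omega\nabla_y\rangle .$$

Applying the exponential to $G(x)G(y)$ gives

$$\mathbb EZ^2=\sum_{a\ge0}\frac1{a!}\big\langle\nabla^aG(\mu),\ \Omega^{\otimes a}\nabla^aG(\mu)\big\rangle .$$

The term $a=0$ equals $(\mathbb EZ)^2$. For $a\ge1$, the tensor $\nabla^aG(\mu)$ has $k^a$ entries, each bounded by $\lambda$. The corresponding term is thus at most $\lambda^2(k\|\Omega\|)^a/a!$, and summing over $a$ completes the proof. ∎

## Appendix C. Proof of Lemma 8

In every phase $e_\ell\le w+\sqrt Q$, so Lemma 6 gives $\mathbb Ee_\ell^2\le4w^2$. In an uncorrected phase $e_\ell\le\sqrt Q$, so Lemma 6 also gives the tail bound. From now on, consider a corrected phase. Then $b\ge\frac14$ and

$$e^{-n\tau/(8L)}\le\frac{\delta_\ell}{16ML}.\tag{8}$$

**The local reward is Lipschitz.** If $y_j\in I_{ij}$, then

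$$y_j(1-y_j)\ge\hat p_{ij}(1-\hat p_{ij})-\tfrac12s_{ij}^2=\tfrac12s_{ij}^2-\tau .$$

In the interior of $\prod_{j\in A}I_{ij}$, we therefore have

$$\sum_{j\in A}s_{ij}^2\big(\partial_jr_i(A;y)\big)^2\le2\gamma_g^2+2\tau K\gamma_\infty^2=4\gamma_g^2 .$$

Clipping is a contraction in the coordinates $z$, so $g_{i,A}$ is $2\gamma_g$-Lipschitz on $\mathbb R^A$.

**The first block.** Every surviving arm is observed at least $n/L$ times. By Lemma 2(a), (4) and (8), with probability at least $1-\delta_\ell/8$, all pairs $(i,j)$ satisfy $d_{ij}^2\le2\tau/3$, where $d_{ij}=d(\hat p_{ij},p_{ij})$. The second derivative of $\sin^2(\vartheta/2)$ is at most $\frac12$ in absolute value, so on this event

$$|p_{ij}-\hat p_{ij}|\le d_{ij}\sqrt{\hat p_{ij}(1-\hat p_{ij})}+\tfrac14d_{ij}^2\le\tfrac12\hat p_{ij}(1-\hat p_{ij})+\tfrac34d_{ij}^2\le\tfrac12s_{ij}^2 .$$

Condition on a first block for which this event holds and $Q\le w^2$. Then $p_{ij}\in I_{ij}$. With $z^*_{ij}=(p_{ij}-\hat p_{ij})/s_{ij}$, it follows that

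$$g_{i,A}(z^*_{i,A})=r_i(A;p_i)-r_i(A;\hat p_i).\tag{9}$$

Let $Y_i$ be the rescaled observation of a fresh round whose batch is drawn from $q$, and let $\Sigma_i=\mathbb EY_iY_i^\top$. Then $\mathbb EY_i=z_i^*$. Since $X_{ij}^2\le X_{ij}$,

$$\mathbb E(X_{ij}-\hat p_{ij})^2\le\hat p_{ij}(1-\hat p_{ij})+(p_{ij}-\hat p_{ij})(1-2\hat p_{ij})\le\tfrac32s_{ij}^2 .$$

Hence $(\Sigma_i)_{jj}\le3/(2\rho_j)$.

**The second block.** We have $\mathbb EW_i=D+\Sigma_i$. By Lemma 3,

$$Y_i(t)^\top(D+\Sigma_i)^{-1}Y_i(t)\le Y_i(t)^\top D^{-1}Y_i(t)\le\sum_{j\in A_t}\frac1{\rho_j\tau}\le\frac L\tau .$$

The weights in $W_i$ satisfy $q_B/n_B\le1/n$. Split $D$ into $n$ equal deterministic summands, and multiply $W_i$ on both sides by $(D+\Sigma_i)^{-1/2}$. Lemma 2(c) then applies with $\lambda=L/(n\tau)$. By (8), with probability at least $1-\delta_\ell/8$, every item satisfies $\frac12(D+\Sigma_i)\preceq W_i\preceq2(D+\Sigma_i)$.

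Condition on such a second block. For all $i$ and all $A\in\mathcal A_\ell$,

$$\Sigma_{i,A}\preceq2W_{i,A},\qquad\operatorname{tr}W_{i,A}\le5L,\qquad\operatorname{tr}H_{i,A}^2\le\frac{5L}{nb}.\tag{10}$$

**The third block.** Markov's inequality for $e^{N_{i,B}}$ gives

$$\Pr\{N_{i,B}>n_B\}\le\exp\big((e-1)nq_B-n_B\big)\le e^{-n/L}.$$

By (8), the probability that any of these events occurs is at most $\delta_\ell/8$. At this cost in probability, we may append fictitious samples and analyze (2) with exactly $N_{i,B}$ samples of each batch $B$. By Poisson superposition, item $i$ then uses a $\mathrm{Poisson}(n)$ number of i.i.d. copies of $Y_i$. Different items are independent.

Fix $A$ and omit it from the notation. The first partial derivatives of $G_i$ are bounded by $\lambda=2\gamma_g\|H_i\|\le C\gamma_g\sqrt{L/n}$. Along any coordinate line, each derivative of $G_i$ of positive order is a bounded function with Fourier support in $[-1,1]$. Bernstein's theorem on functions of exponential type states that such a function $\phi$ satisfies $\|\phi'\|_\infty\le\|\phi\|_\infty$ (Boas, 1954, Chapter 11). By induction, all partial derivatives of $G_i$ of positive order are bounded by $\lambda$.

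We apply Lemma 7 with $V=H_i^{-1}Y_i/n$. Here $\mu=H_i^{-1}z_i^*$, and (10) gives $\Omega=b\,W_i^{-1/2}\Sigma_iW_i^{-1/2}\preceq2bI$. With $U\sim\kappa_{|A|}$, we obtain

$$|\mathbb EZ_i-g_i(z_i^*)|\le2\gamma_g\mathbb E|H_iU|\le C\gamma_g\sqrt{\frac L{nb}},\qquad\mathrm{Var}(Z_i)\le\lambda^2e^{2bK}\le C\gamma_g^2\frac Ln\sqrt m .\tag{11}$$

**Summing over the items.** Let $v=\gamma_g^2M\sqrt m\,L/n$, so that $h=\sqrt{v/(K\Lambda)}$. By (9), $\sum_ig_i(z_i^*)^2\le Q/M\le25\gamma_g^2ML/n$. Together with (11), this gives $\sum_i\mathbb EZ_i^2\le Cv$.

Clipping at level $h$ changes the sum of the means by at most $\sum_i\mathbb EZ_i^2/h\le C\sqrt{vK\Lambda}$. By Lemma 2(b) with $u=K\Lambda$, with probability at least $1-2e^{-K\Lambda}$,

$$\Big|\sum_i[Z_i]_h-\sum_i\mathbb EZ_i\Big|\le C\sqrt{vK\Lambda}=C\gamma_gM\sqrt{\frac{LK}{n\sqrt m}} .$$

There are at most $L^K$ batches, and $2L^Ke^{-K\Lambda}\le\delta_\ell/8$. Outside an event of this probability, (9), (11) and $\sqrt m\ge\log m$ show that every $A\in\mathcal A_\ell$ satisfies

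$$\Big|\sum_i[Z_{i,A}]_h-\big(r(A;p)-r(A;\hat p)\big)\Big|\le C\gamma_gM\sqrt{\frac{LK}{n\log m}} .$$

Since $|r(A;p)-r(A;\hat p)|\le w$, the final clipping to $[-w,w]$ cannot increase this error. The constant on the right does not depend on $C_0$, so we may take $C_0$ to exceed it. The total failure probability is at most $\delta_\ell/16+4\delta_\ell/8<\delta_\ell$. ∎

## Appendix D. Proof of Lemma 10

**The measures.** By the Minkowski–Hlawka theorem, $\mathbb R^k$ contains a lattice with sphere-packing density at least $2^{-k}$ (Conway and Sloane, 1999, Chapter 1). Scale such a lattice $\Gamma$ so that its shortest nonzero vector has length $a\sqrt k$, where $a\ge2$ is a universal constant chosen below. A ball of radius $u$ has volume at most $(5u/\sqrt k)^k$, so $\det\Gamma\le(5a)^k$. The lattice

$$\mathcal L=\{x:\langle x,\xi\rangle\in2\pi\mathbb Z\text{ for all }\xi\in\Gamma\}$$

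thus has covolume $v=(2\pi)^k/\det\Gamma\ge a^{-k}$.

Let $\mu_0$ have density $\kappa_k$, and let $\mu_1$ put mass $v\kappa_k(x)$ on each $x\in\mathcal L$. For every Schwartz function $\Psi$, Poisson summation gives

$$v\sum_{x\in\mathcal L}\Psi(x)=\sum_{\xi\in\Gamma}\int\Psi(x)e^{\mathrm i\langle\xi,x\rangle}dx.\tag{12}$$

If $\hat\Psi$ is supported in $[-1,1]^k$, only $\xi=0$ contributes. Taking $\Psi$ to be a polynomial times $\kappa_k$ shows that $\mu_1$ is a probability measure with the same moments as $\mu_0$. This proves (a). Taking $\Psi=\kappa_k(\cdot+y)$ gives

$$\sum_{x\in\mathcal L}\kappa_k(x+y)=1/v\qquad\text{for all }y\in\mathbb R^k.\tag{13}$$

**Proof of (b).** Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. For real $s$, let $h_s=(\kappa e^{\mathrm is\cdot})*\phi_\sigma$. Apply (12) to $\Psi(x)=\kappa_k(x)\prod_j\phi_\sigma(z_j-x_j)$. This shows that the density of $(\mu_1-\mu_0)*\mathcal N(0,\sigma^2I)$ at $z$ is

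$$\sum_{\xi\in\Gamma\setminus\{0\}}\ \prod_{j=1}^kh_{\xi_j}(z_j).$$

The transform $\hat h_s(\omega)=\hat\kappa(\omega-s)e^{-\sigma^2\omega^2/2}$ vanishes for $|\omega|<u:=(|s|-1)_+$. Apply Cauchy–Schwarz with the weight $\sigma^2+z^2$, followed by Plancherel's identity. Since $\sigma\ge1$,

$$\|h_s\|_1^2\le\frac1{2\sigma}\int\big(\sigma^2|\hat h_s|^2+|\hat h_s'|^2\big)d\omega\le C\sigma\int_{|\omega|\ge u}(1+\sigma^2\omega^2)e^{-\sigma^2\omega^2}d\omega\le Ce^{-\sigma^2u^2/2}.$$

As $u^2\ge s^2/2-1$, we get $\|h_s\|_1\le\exp\big(\sigma^2(C_2-s^2/8)\big)$, where $C_2>0$ depends only on $\kappa$.

For integers $l\ge1$, group the points of $\Gamma$ into the shells $la\sqrt k\le|\xi|<(l+1)a\sqrt k$. Balls of radius $a\sqrt k/2$ around these points have disjoint interiors. Comparing volumes, shell $l$ contains at most $(2l+3)^k\le e^{2l^2k}$ points. Choose $a^2=8(C_2+8)$. The norm in (b) is then at most

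$$\sum_{l\ge1}\exp\Big(k\sigma^2\big(C_2+2l^2-a^2l^2/8\big)\Big)\le\sum_{l\ge1}e^{-6l^2k\sigma^2}\le\tfrac14e^{-3k\sigma^2}.$$

**Distance to the lattice.** Let $\eta=1/(50a)$, $m_4=\int x^4\kappa(x)dx$ and $\beta=m_4/\eta^3$. Define the compact set

$$\mathcal C=\big\{y\in[-\beta,\beta]^k:\ \mathrm{dist}(y,\mathcal L)\le\eta\sqrt k\big\},$$

which contains $0$. Integrating (13) over a ball of radius $5\eta\sqrt k$ gives

$$\mu_0\big\{\mathrm{dist}(x,\mathcal L)\le5\eta\sqrt k\big\}\le(25\eta)^k/v\le2^{-k}.$$

Outside this event, $\mathrm{dist}(x,\mathcal C)\ge4\eta\sqrt k$. Hence

$$\int\mathrm{dist}(x,\mathcal C)^2d\mu_0\ge8\eta^2k.\tag{14}$$

Now let $x\sim\mu_1$, and let $\bar x$ be its projection onto $[-\beta,\beta]^k$. By (a), $\mathbb E|x-\bar x|^2\le km_4/\beta^2$ and $\mathbb E|x|^4\le k^2m_4$. If $|x-\bar x|\le\eta\sqrt k$, then $\bar x\in\mathcal C$, because $x\in\mathcal L$. Otherwise, we use $\mathrm{dist}(x,\mathcal C)\le|x|$. By Markov's inequality and Cauchy–Schwarz,

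$$\int\mathrm{dist}(x,\mathcal C)^2d\mu_1\le\eta^2k+\sqrt{k^2m_4}\,\sqrt{\frac{m_4}{\beta^2\eta^2}}=2\eta^2k.\tag{15}$$

**The function.** Define

$$F_0(x)=\frac1{2\beta}\min_{y\in\mathcal C}\Big\{\frac{|y|^2}2+\langle\beta\mathbf 1-y,x\rangle\Big\}=\frac{\mathrm{dist}(x,\mathcal C)^2-|x|^2}{4\beta}+\frac12\sum_jx_j .$$

The first expression is a minimum of affine functions with slopes in $[0,1]^k$. Thus $F_0$ is concave, nondecreasing and $1$-Lipschitz in the $\ell_1$ norm. Also $F_0(0)=0$, and the choice $y=0$ gives $F_0(-u\mathbf 1)\le-uk/2$. Wherever $F_0$ is differentiable, any minimizer $y$ satisfies

$$F_0(x)-\langle x,\nabla F_0(x)\rangle=\frac{|y|^2}{4\beta}\le\frac{\beta k}4 .\tag{16}$$

The two measures have the same first and second moments. The second expression for $F_0$, together with (14) and (15), therefore gives $\int F_0\,d(\mu_0-\mu_1)\ge3\eta^2k/(2\beta)$.

It remains to smooth $F_0$. Let $\zeta$ have a smooth density supported on $\|\zeta\|_\infty\le\min\{1,\eta^2/(4\beta)\}$, and set

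$$F(x)=\mathbb EF_0(x+\zeta)-\mathbb EF_0(\zeta).$$

Then $F$ is smooth and concave, $F(0)=0$ and $0\le\partial_jF\le1$. Since $|\mathbb EF_0(x+\zeta)-F_0(x)|\le\eta^2k/(4\beta)$, part (d) holds with $c_1=\eta^2/\beta$.

For the rest of (c), the bound $|F-F_0|\le2k$ gives $F(-u\mathbf 1)\le2k-uk/2$. Concavity gives $F(x)-\langle x,\nabla F(x)\rangle\ge F(0)=0$. Finally, averaging (16) at the points $x+\zeta$ yields

$$F(x)-\langle x,\nabla F(x)\rangle\le\frac{\beta k}4+\mathbb E\langle\zeta,\nabla F_0(x+\zeta)\rangle-\mathbb EF_0(\zeta)\le\Big(\frac\beta4+2\Big)k,$$

so (c) holds with $C_1=\beta/4+2$. ∎
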